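# How Far Can the Domination Hull Be Improved? Near-Optimal Pruning for Planar Tours with Convex Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Wei, and Walteros prune instances of the pickup-and-delivery traveling salesman problem with neighborhoods by means of the domination hull, a convex set that contains the optimal tour for every visiting order. We ask how much smaller such a set can be for $n$ compact convex, possibly overlapping, neighborhoods in the plane. Take the depot and, for every two neighborhoods, their closest pair of points nearest to the depot. Project these points once onto each neighborhood. We prove that the polygon spanned by the depot and the projections contains every optimal tour for every order. This polygon always lies inside the domination hull. When repeated visits are allowed, its radius about the depot is within a factor $\sqrt2$ of the smallest possible. We then construct $n$ disjoint segments from which the domination hull removes nothing, whereas the polygon retains an $O(1/n)$ fraction of each segment and has a radius smaller by a factor $\Omega(n)$. This order is tight among domination hulls that admit no further cut.

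**Keywords:** traveling salesman problem with neighborhoods, pickup-and-delivery, domination hull, closest pairs, lower bounds.

## 1 Introduction

In the traveling salesman problem with neighborhoods (TSPN), a vehicle may serve each customer anywhere in a given region (Arkin and Hassin, 1994). Its pickup-and-delivery version (PDTSPN) also restricts the order of the visits (Gao et al., 2023). These restrictions vary between models, so it is useful to discard parts of the regions that no optimal tour needs, whatever the order.

Gao et al. (2023) do this with half-planes called *boundary-projection-closed separators*. Projecting a tour onto such a half-plane keeps it feasible and does not lengthen it. Repeated cuts produce the *domination hull*, and on their random instances an approximation of this hull removes up to about 47% of the neighborhood area.

In this paper, we compare the domination hull with the smallest convex region that could serve the same purpose. The comparison requires a way to confine optimal tours that does not come from projecting them. We obtain one from the closest pairs of the neighborhoods.

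### 1.1 Literature review

We first review results that locate optimal tours, and then related work on billiards and projections.

#### 1.1.1 TSPN literature.

For disks, Behdani and Smith (2014) confine optimal tours to the convex hull of the centers and the depot. Gao et al. (2023) extend this to arbitrary compact neighborhoods through the domination hull, the strongest order-independent rule for general shapes known to us. Their subsequent erratum corrects their Benders cuts, which we do not use. Approximation schemes also localize a globally optimal tour, in a region whose size is proportional to the tour length (see Spirkl, 2013). Dror et al. (2003) study shortest paths through convex polygons in a fixed order. The reflection condition used below is standard in that setting.

#### 1.1.2 Billiards and projections.

The idea of confining trajectories by closest pairs appears in Wright (2011, Conjecture 11.2). He considers disjoint, strictly convex obstacles, none of which meets the convex hull of two others. He conjectures that periodic billiard trajectories lie in the convex hull of the closest pairs, proves this for spheres, and notes that a similar proof works in the plane. For arbitrary convex neighborhoods, closest pairs alone do not suffice (Section 5). We show that one round of projections does.

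Sequences of nearest-point projections are known to stay bounded for finitely many affine or polyhedral sets (Aharoni et al., 1984, Bárány et al., 1991, Meshulam, 1996, Bauschke and Tung, 2025). Our lower bound uses the outward drift of such a sequence along tangents to a circle. We claim no novelty for the drift itself.

### 1.2 Contributions

All theorems concern compact convex neighborhoods in the plane, and radii are measured from the depot.

1. We define an explicit polygon $K$, obtained from $\binom n2$ closest pairs and $O(n^3)$ projections. It lies in the domination hull (Proposition 1) and contains every optimal tour for every visiting sequence (Theorem 1).

2. We show that no region containing the optimal tours of all sequences, with repeated visits allowed, has a radius smaller than that of $K$ by a factor greater than $\sqrt2$. For disjoint disks and for pairwise crossing segments, $K$ is exactly the smallest closed convex such region (Theorem 2).

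3. We construct instances in which the radius of the domination hull exceeds that of $K$ by a factor greater than $n/(\sqrt3\pi)$. No nonexpansive map that sends each neighborhood into itself and fixes the depot can shrink these neighborhoods (Theorem 3).

4. We prove that this factor is at most $4n/\pi+\pi/2$ whenever the domination hull admits no further cut (Theorem 4).

Section 2 defines the regions being compared. Section 3 proves the new optimality condition, and Section 4 bounds the gap. Section 5 gives examples that delimit the condition, and Section 6 concludes.

## 2 Problem Description

### 2.1 Preliminaries

Let $I=\{1,\dots,n\}$ and $I_0=I\cup\{0\}$.

**Assumption 1.** We have $n\ge2$, the neighborhoods $U_1,\dots,U_n\subset\mathbb R^2$ are nonempty, compact, and convex, and $U_0=\{0\}$ is the depot.

We write $P_C$ for the nearest-point map onto a closed convex set $C$, and $P_i=P_{U_i}$. These maps are nonexpansive, meaning that they do not increase distances. The *radius* of a set $S$ is $r(S)=\sup_{z\in S}|z|$.

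**Definition 1 (Tour Hull).** *A visiting sequence is a finite sequence $\sigma$ in $I_0$ that contains every index of $I$. A $\sigma$-tour is a polygonal path that leaves the depot, visits points of $U_{\sigma(1)},U_{\sigma(2)},\dots$ in this order, and returns to the depot. It is optimal if no $\sigma$-tour is shorter. The tour hull $T$ is the closed convex hull of all optimal tours of all visiting sequences.*

Supplies, demands, and capacities affect only the choice of $\sigma$. Hence $T$ contains the solutions of all these PDTSPN variants.

**Definition 2 (Separators and Domination Hull; Gao et al., 2023).** *A closed half-plane $H$ is a separator of a family of sets if $P_H(U)\subseteq U$ for each member $U$. Let $D_0=\mathbb R^2$, and let $D_{k+1}$ be the intersection of all separators of $\{U_i\cap D_k\}_{i\in I_0}$. The domination hull is $D=\bigcap_kD_k$.*

The original definition tests only the boundary points of $U$ outside $H$. This is equivalent, since any point of $U\setminus H$ has the same projection as such a boundary point. Every half-plane containing the whole family is a separator, so the sets $D_k$ decrease.

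A family is *irreducible* if each of its separators contains all its members. We call $D$ *stable* if $\{U_i\cap D\}_{i\in I_0}$ is irreducible, that is, if no further cut is possible.

A sequence with repetitions is an ordinary visiting order for an instance in which several customers share a neighborhood. Duplicating neighborhoods does not change $D$. Thus $T$ is the natural benchmark for $D$, and for any order-independent rule that depends only on which regions occur.

### 2.2 The Projected-Pair Hull

A *closest pair* of $U_i$ and $U_j$ is a pair $(a,a')\in U_i\times U_j$ that minimizes $|a-a'|$. With $g=a-a'$, it satisfies

$$g\cdot(y-a)\ge0\quad(y\in U_i),\qquad g\cdot(y'-a')\le0\quad(y'\in U_j).\tag{1}$$

If $(b,b')$ is another closest pair, then (1) gives $g\cdot(b-b')\ge|g|^2$. Since $|b-b'|=|g|$, it follows that $b-b'=g$ and $g\cdot b=g\cdot a$. Therefore $|a|^2-|a'|^2$ is the same for all closest pairs.

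The closest pairs form a compact convex set. Exactly one of them minimizes $|a|$, and the same one minimizes $|a'|$. For $i\ne j$, we denote it by $(a_{ij},a_{ji})$.

**Definition 3 (Projected-Pair Hull).** *Let*

$$A=\{0\}\cup\{a_{ij}: i,j\in I,\ i\ne j\},\qquad K=\operatorname{conv}\{P_k(a):a\in A,\ k\in I_0\}.$$

We have $A\subseteq K$, and $A$ meets every neighborhood. In particular, $A$ contains a closest pair of $U_i$ and $U_j$ for all $i,j\in I$, including $i=j$.

**Proposition 1.** *If $C\supseteq K$ is closed and convex, then the family $\{U_i\cap C\}_{i\in I_0}$ has the same sets $A$ and $K$, and each of its separators contains $K$. Consequently, $K\subseteq D$.*

*Proof.* The minimizers that define $a_{ij}$ and $P_k(a)$ lie in $C$, so intersecting with $C$ does not change them.

Let $H$ be a separator of the reduced family. The map $P_H$ is nonexpansive and sends each member into itself, so it fixes $0$. It sends $(a_{ij},a_{ji})$ to a closest pair that is no farther from $0$. By uniqueness, it fixes $a_{ij}$. For $a\in A$, it therefore sends $P_k(a)$ to a point of $U_k$ no farther from $a$, and so it fixes $P_k(a)$. Hence $K\subseteq H$. Induction gives $K\subseteq D_k$ for all $k$. $\square$

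## 3 A Global Optimality Condition

### 3.1 Turning Points and Closest Pairs

In an optimal tour, merge consecutive visits at the same location into one vertex. An interior vertex $y$ is a *turning point* if its incoming and outgoing unit directions $e$ and $e'$ differ. Let $J$ index the visits merged at $y$. These visits can be moved together within $\bigcap_{i\in J}U_i$, and the gradient of the tour length with respect to this move is $e-e'$. Thus $\nu=e'-e$ satisfies

$$\nu\cdot(z-y)\le0\qquad\text{for all }z\in\bigcap_{i\in J}U_i.\tag{2}$$

Our first lemma replaces the intersection in (2) by a single neighborhood.

**Lemma 1.** *Let $C\supseteq A$ be compact and convex, and let $y\notin C$ be a turning point of an optimal tour. Then some $i\in I$ satisfies $y\in U_i$ and $\nu\cdot(z-y)\le0$ for all $z\in U_i\cap C$.*

*Proof.* Since $y$ is not the depot, $J\subseteq I$. Choose a line $\ell$ that strictly separates $y$ from $C$. Any two neighborhoods indexed by $J$ intersect at $y$, so they also share a point $a\in A$. The segment $[y,a]$ crosses $\ell$. Hence the intervals $U_i\cap\ell$, $i\in J$, intersect pairwise.

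If the statement fails, each such $U_i$ contains a point $z\in C$ with $\nu\cdot(z-y)>0$. The segment $[y,z]$ then meets the interval $\{z'\in\ell:\nu\cdot(z'-y)>0\}$. By Helly's theorem on the line, this interval and all the intervals $U_i\cap\ell$ have a common point. This contradicts (2). $\square$

The second lemma says that the gap between two convex sets cannot narrow as one moves away from a closest pair.

**Lemma 2.** *Let $(a,a')$ be a closest pair of $U_i$ and $U_j$, where $i=j$ is allowed. Let $y\in U_i$ and $y'\in U_j$, and let $\eta$ be a linear function with*

$$\max\{\eta(a),\eta(a')\}<\min\{\eta(y),\eta(y')\}.$$

*Then no linear function $f$ satisfies*

$$f(a')\le f(y')\le f(y)\le f(a)\tag{3}$$

*with the first or the last inequality strict.*

*Proof.* Suppose that $f$ does. Move $y$ toward $a$, or $y'$ toward $a'$, until $\eta(y)=\eta(y')$. This preserves all the hypotheses, including strictness.

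If $f$ were a multiple of $\eta$, the outer inequalities in (3) would force $f=0$, contrary to strictness. So we can write $g\cdot z=\lambda f(z)+\mu\eta(z)$, where $g=a-a'$. Here $g\neq0$ because $f(a')<f(a)$. By (1),

$$\lambda f(y-y')=g\cdot(y-y')\ge|g|^2>0,$$

and hence $\lambda>0$. Using (1) again,

$$\mu\,\eta(y-a)\ge\lambda f(a-y)\ge0,\qquad \mu\,\eta(y'-a')\le-\lambda f(y'-a')\le0.$$

Thus $\mu\ge0$ and $\mu\le0$, and one of these inequalities is strict, which is impossible. $\square$

### 3.2 The Main Condition

**Theorem 1.** *Under Assumption 1, every optimal tour of every visiting sequence lies in $K$. Thus $T\subseteq K\subseteq D$.*

*Proof.* Suppose that an optimal tour $\gamma$ leaves $K$. We find a direction in which the tour must descend to reach the depot, and then show that it can never begin to descend.

Choose a generic unit vector $u$ whose maximum inner product over $\gamma$ exceeds its maximum over $K$. The former is attained at a single point $x$. Fix one passage through $x$, with incoming and outgoing directions $e$ and $e'$. Then $u\cdot e>0>u\cdot e'$, so $x$ is a turning point and $u\cdot\nu<0$.

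For this proof only, move the origin to $x$. Choose orthonormal coordinates $X,Y$ with the positive $X$-axis along $\nu$, and orient the $Y$-axis so that

$$u\cdot z=-cX(z)+sY(z),\qquad c>0,\quad s\ge0.$$

We have $u\cdot z\le0$ on $\gamma$ and $u\cdot z<0$ on $K$. Lemma 1 with $C=K$ gives an index $i_0\in I$ such that

$$x\in U_{i_0}\quad\text{and}\quad X\le0\ \text{ on }U_{i_0}\cap K.\tag{4}$$

*Step 1: $Y<0$ on $A$.* Suppose that $a\in A$ has $Y(a)\ge0$. Since $u\cdot a<0$, we get $X(a)>0$. The point $b=P_{i_0}(a)$ belongs to $K$, so $X(b)\le0$ by (4), and then $u\cdot b<0$ forces $Y(b)<0$. Hence $a\cdot b\le0$ and $b\ne x$. It follows that $|a-b|>|a-x|$, which contradicts $x\in U_{i_0}$.

*Step 2: The first descent.* Write $d(\theta)=(\sin\theta,\cos\theta)$. Since $e'-e$ points along the positive $X$-axis, we have $e=d(-\theta_0)$ and $e'=d(\theta_0)$ for some $\theta_0\in(0,\pi)$. Reversing the tour and its sequence preserves $\nu$ and replaces $\theta_0$ by $\pi-\theta_0$. We may therefore assume $0<\theta_0\le\pi/2$.

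Follow $\gamma$ from $y_0=x$ through its successive turning points $y_1,y_2,\dots$. By Step 1, the depot has $Y<0$. So there is a first turning point $y_m$, with $m\ge1$, whose outgoing direction has $Y<0$. Write the direction leaving $y_t$ as $d(\theta_t)$, where

$$\theta_0,\dots,\theta_{m-1}\in[-\pi/2,\pi/2],\qquad\theta_m\in(\pi/2,3\pi/2).$$

All of $y_0,\dots,y_m$ have $Y\ge0$, so they lie outside $\operatorname{conv}A$.

Put $\alpha_t=(\theta_{t-1}+\theta_t)/2$ and $f_\beta=X\cos\beta-Y\sin\beta$. Then

$$\bigl(d(\theta_t)-d(\theta_{t-1})\bigr)\cdot z=2\sin\Bigl(\frac{\theta_t-\theta_{t-1}}2\Bigr)f_{\alpha_t}(z).$$

For $1\le t\le m$, Lemma 1 with $C=\operatorname{conv}A$ gives a neighborhood $U_{i_t}\ni y_t$ such that every $a\in A\cap U_{i_t}$ satisfies

$$f_{\alpha_t}(a-y_t)\le0\ \text{ if }\theta_t>\theta_{t-1},\qquad f_{\alpha_t}(a-y_t)\ge0\ \text{ if }\theta_t<\theta_{t-1}.\tag{5}$$

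Let $\alpha=\alpha_m$. Then $0<\alpha<\pi$ and $\theta_{m-1}<\alpha<\theta_m$. We distinguish three cases. Each application of Lemma 2 uses $\eta=Y$ and a closest pair contained in $A$.

*Case 1: $\alpha\ge\pi/2$.* Let $(a,a')$ be such a pair for $U_{i_m}$ and $U_{i_0}$. By (5),

$$X(a-y_m)\cos\alpha\le Y(a-y_m)\sin\alpha<0,$$

so $X(a)>X(y_m)$. Also, $u\cdot y_m\le0$ and $Y(y_m)\ge0$ give $X(y_m)\ge0$. Together with (4), this yields

$$X(a')\le X(x)\le X(y_m)<X(a),$$

contrary to Lemma 2.

In the other two cases $\alpha<\pi/2$, and we use

$$f_\alpha(d(\theta))=\sin(\theta-\alpha)<0\qquad\text{for }-\pi/2\le\theta<\alpha.\tag{6}$$

*Case 2: $\alpha<\pi/2$, and $\theta_t<\theta_{t-1}$ for some $1\le t<m$.* Take the last such $t$. Then $\theta_t<\dots<\theta_{m-1}<\alpha$, so (6) gives $f_\alpha(y_m)<f_\alpha(y_t)$. Moreover,

$$-\pi/2<\alpha_t\le(\pi/2+\theta_{m-1})/2<\alpha.$$

Let $(a,a')$ be the pair for $U_{i_t}$ and $U_{i_m}$, and put $v=a-y_t$. Since $Y(v)<0$, (5) gives

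$$X(v)\ge Y(v)\tan\alpha_t>Y(v)\tan\alpha.$$

Thus $f_\alpha(v)>0$. Applying (5) at $y_m$ as well, we obtain

$$f_\alpha(a')\le f_\alpha(y_m)<f_\alpha(y_t)<f_\alpha(a),$$

again contrary to Lemma 2.

*Case 3: $\alpha<\pi/2$ and $\theta_0<\dots<\theta_{m-1}$.* Now (6) gives $f_\alpha(y_m)<f_\alpha(x)=0$. Take $a\in A\cap U_{i_m}$. By (5), $f_\alpha(a)<0$, that is, $X(a)<Y(a)\tan\alpha$. From $u\cdot d(\theta_0)<0$, we get $s<c\tan\theta_0<c\tan\alpha$. Therefore

$$u\cdot a>Y(a)\,(s-c\tan\alpha)>0.$$

This contradicts $a\in K$ and completes the proof. $\square$

**Remark 1.** The proof does not require the tour to visit every neighborhood. It therefore applies to each route of a multi-vehicle solution, provided that the route is shortest for its own sequence.

### 3.3 Near-Optimality

We next bound how much any further improvement could gain.

**Theorem 2.** *Under Assumption 1,*

$$r(A)\le r(T)\le r(K)\le\sqrt2\,r(A).$$

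*Moreover, $T=K$ in each of the following cases:*

*(i) any two of $U_1,\dots,U_n$ meet in exactly one point;*

*(ii) $U_1,\dots,U_n$ are pairwise disjoint disks that avoid the depot.*

*Proof.* Fix distinct $i,j\in I_0$, and let $\delta$ be the distance between $U_i$ and $U_j$. Consider the sequence $1,\dots,n$ followed by $N$ repetitions of $(i,j)$. It has a tour of length $(2N-1)\delta+O(1)$. Hence each of its optimal tours has a leg between $U_i$ and $U_j$ of length $\delta+O(1/N)$. By compactness, $T$ contains a closest pair of $U_i$ and $U_j$. The choice of $a_{ij}$ now gives $r(A)\le r(T)$. Theorem 1 gives $r(T)\le r(K)$.

Let $b=P_k(a)$ with $a\in A$, and choose $a'\in A\cap U_k$. Then $(a-b)\cdot(a'-b)\le0$, so $b$ lies in the disk with diameter $[a,a']$. Consequently,

$$|b|\le\tfrac12\bigl(|a+a'|+|a-a'|\bigr)\le\sqrt{|a|^2+|a'|^2}\le\sqrt2\,r(A).$$

For (i), the first paragraph shows that $T$ contains $0$ and every $P_k(0)$. Let $U_i\cap U_j=\{a\}$, and follow $1,\dots,n$ by $N$ repetitions of $(i,j)$, one visit to $U_k$, and $N$ more repetitions of $(i,j)$. The optimal length stays bounded as $N\to\infty$. Each of the two blocks therefore contains a leg of length $o(1)$, and hence a visit that tends to $a$. By optimality, the subpath between these two visits has length at most $2|a-P_k(a)|+o(1)$. The intermediate visit to $U_k$ must then tend to $P_k(a)$. Thus $P_k(a)\in T$.

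For (ii), closest pairs are unique, so all of them lie in $T$, including those involving the depot. Let $c_k$ be the center of $U_k$, with $c_0=0$. Take $k\in I$ and $a\in A\setminus U_k$. Since $a$ lies in the convex hull of the centers, $a-c_k$ is a nonnegative combination of the vectors $a_{kl}-c_k$, $l\in I_0\setminus\{k\}$. The ray from $c_k$ through $a$ thus contains a point $b\in\operatorname{conv}\{a_{kl}\}_l\subseteq U_k\cap T$. Hence $P_k(a)\in[b,a]\subseteq T$. $\square$

Case (ii) is the counterpart for tours of Wright's result on spheres.

## 4 The Gap Left by the Domination Hull

### 4.1 Lower Bound

The following instances resist separators, and also every other argument that shortens tours by applying one nonexpansive map to the plane.

**Theorem 3.** *For every $n\ge4$, there are pairwise disjoint segments $U_1,\dots,U_n$ with the following properties.*

*(i) Every nonexpansive map $F:\mathbb R^2\to\mathbb R^2$ with $F(U_i)\subseteq U_i$ for all $i\in I_0$ fixes every $U_i$ pointwise. In particular, $D$ contains all the segments and is stable.*

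*(ii) The polygon $K$ contains at most a fraction $\sqrt2\tan(\pi/n)$ of each segment.*

*(iii) We have $r(D)>n/\pi$, whereas $r(T)\le r(K)\le\sqrt3$.*

*Proof.* Put $\omega=2\pi/n$ and $L=\cot(\pi/n)\ge1$. With the indices of the segments taken modulo $n$, let

$$c_i=(\cos i\omega,\sin i\omega),\qquad t_i=(-\sin i\omega,\cos i\omega),\qquad z_i(s)=c_i+st_i.$$

Define $U_i=\{z_i(s):0\le s\le L\}$. These segments form a pinwheel of tangents to the unit circle, and $|z_i(s)|^2=1+s^2$.

For $i\ne j$ and $\Delta=(j-i)\omega$, expanding the square gives

$$|z_i(s)-z_j(s')|^2=(1-\cos\Delta)^2+2ss'(1-\cos\Delta)+(s-s'-\sin\Delta)^2.$$

This is positive, so the segments are disjoint. It is smallest exactly when $ss'=0$ and $s-s'=\sin\Delta$. Hence closest pairs have $s,s'\le1$, and $r(A)\le\sqrt2$.

For $a\in A$ and $k\in I$, we have $P_k(a)=z_k(s)$ with $s\le\max\{0,t_k\cdot a\}\le\sqrt2$. Thus $r(K)\le\sqrt3$, and $K$ contains no point $z_k(s)$ with $s>\sqrt2$. This proves (ii).

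Now let $F$ be as in (i). If $F$ fixes a point $z$, then $F(P_i(z))$ lies in $U_i$ and is no farther from $z$ than $P_i(z)$ is. So $F$ also fixes $P_i(z)$. As $F$ fixes the depot, it fixes every point $P_i(0)=z_i(0)$. Since $\sin\omega+L\cos\omega=L$, we have

$$P_i\bigl(z_{i+1}(s)\bigr)=z_i(\sin\omega+s\cos\omega)\qquad(0\le s\le L).$$

By induction, $F$ fixes $z_i\bigl(L(1-\cos^m\omega)\bigr)$ for all $i$ and all $m\ge1$. By continuity, it fixes $z_i(L)$. A nonexpansive map that fixes both ends of a segment fixes the whole segment. Taking $F=P_H$ shows that every separator $H$ contains all the segments, which completes (i).

Finally, $r(D)\ge\sqrt{1+L^2}=1/\sin(\pi/n)>n/\pi$. Together with Theorem 1, this proves (iii). $\square$

In this example, $D$ contains a regular polygon of inradius $L$. Its area is therefore at least $L^2/3=\Omega(n^2)$ times the area of $K$.

### 4.2 Upper Bound

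We now show that separators cannot come to a halt at a radius of larger order.

**Theorem 4.** *Under Assumption 1, let $C\supseteq K$ be closed and convex, and suppose that $\{U_i\cap C\}_{i\in I_0}$ is irreducible. Then*

$$\max_{i\in I_0} r(U_i\cap C)\le\Bigl(\frac{4n}\pi+\frac\pi2\Bigr)r(T).$$

*In particular, if $D$ is stable, then $r(D)\le(4n/\pi+\pi/2)\,r(T)$.*

*Proof.* Let $\rho=r(A)$, so that $\rho\le r(T)$ by Theorem 2. Replace each $U_i$ by $U_i\cap C$. By Proposition 1, this does not change $A$. Put $Q=\bigcup_iU_i$ and $R=r(Q)$, and suppose that

$$M:=R-\pi\rho/2>4n\rho/\pi.\tag{7}$$

In particular, $M>\rho$. Define

$$u_\varphi=(\sin\varphi,\cos\varphi),\qquad w_\varphi=(\cos\varphi,-\sin\varphi),\qquad h(\varphi)=\max_{z\in Q}u_\varphi\cdot z,$$

with the coordinates rotated so that $h(0)=R$.

Let $v\in U_i$ satisfy $u_\varphi\cdot v=h(\varphi)$. We call $v$ a *forward obstacle* of $U_i$ at $\varphi$ if it is the unique maximizer of $w_\varphi\cdot z$ on $U_i$. We call it a *backward obstacle* if it is the unique minimizer.

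*Step 1: Every angle has an obstacle.* Suppose that $\varphi$ has none. On each $U_i$ that meets the line $u_\varphi\cdot z=h(\varphi)$, both the maximum and the minimum of $w_\varphi\cdot z$ are then attained at points off that line. For small $\varepsilon>0$, the half-plane $H=\{z:u_\varphi\cdot z\le h(\varphi)-\varepsilon\}$ contains these points and all the other neighborhoods.

If $z\in U_i\setminus H$, the segment between the two chosen points of $U_i$ contains a point $z'\in H$ with $w_\varphi\cdot z'=w_\varphi\cdot z$. Hence $P_H(z)\in[z',z]\subseteq U_i$. So $H$ is a separator that does not contain $Q$, contrary to irreducibility.

After reflecting the coordinates if necessary, we may assume that the angle $0$ has a forward obstacle.

*Step 2: Every angle in $[0,\pi/2]$ has a forward obstacle.* Each neighborhood meets $A$, so a forward obstacle $v$ at $\psi$ satisfies $w_\psi\cdot v\ge-\rho$. The function $h$ is Lipschitz, and $h'(\psi)=w_\psi\cdot v$ wherever it is differentiable. Thus, if $\varphi\le\pi/2$ and all angles in $[0,\varphi)$ have forward obstacles, then

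$$h'\ge-\rho\ \text{ almost everywhere on }[0,\varphi],\qquad h\ge M>\rho\ \text{ on }[0,\varphi].\tag{8}$$

Suppose that some angle in $[0,\pi/2]$ has no forward obstacle, and let $\varphi$ be the infimum of such angles. Then (8) holds. We use the identity

$$u_\psi=\cos(\psi-\varphi)\,u_\varphi+\sin(\psi-\varphi)\,w_\varphi.\tag{9}$$

Put $f(z)=w_\varphi\cdot z$. If $v$ attains $h(\varphi)$ and $v_\psi$ attains $h(\psi)$, with $\psi\in[0,\pi/2]$, then (9) gives $f(v_\psi)\le f(v)$ for $\psi<\varphi$ and $f(v_\psi)\ge f(v)$ for $\psi>\varphi$.

If $\varphi$ has no forward obstacle, then $\varphi>0$ and it has a backward obstacle $y\in U_i$. Take forward obstacles at angles increasing to $\varphi$. Along a subsequence, they belong to one neighborhood $U_j$ and converge to a point $y'$. This point attains $h(\varphi)$, maximizes $f$ on $U_j$, and satisfies $f(y')\le f(y)$.

If instead $\varphi$ has a forward obstacle $y'\in U_j$, there are backward obstacles at angles decreasing to $\varphi$. In the same way, they give a point $y$ that attains $h(\varphi)$, minimizes $f$ on some $U_i$, and satisfies $f(y')\le f(y)$.

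In both situations, take a closest pair $(a,a')$ of $U_i$ and $U_j$ in $A$, and let $\eta(z)=u_\varphi\cdot z$. Then $\eta(a),\eta(a')\le\rho<\eta(y)=\eta(y')$, and (3) holds. One outer inequality is strict, by the uniqueness in the definition of an obstacle. This contradicts Lemma 2.

*Step 3: Counting obstacles.* Let $v$ be a forward obstacle of $U_i$ at some $\varphi\in[0,\pi/2]$. By (9), $v$ is the only maximizer of $u_\psi\cdot z$ on $U_i$ for $\varphi<\psi\le\pi/2$. So each neighborhood supplies at most one forward obstacle point over $[0,\pi/2]$. The depot supplies none, since $h>0$ there.

The angles in $[0,\pi/2]$ at which a given point attains $h$ form an interval. Hence $[0,\pi/2]$ splits into at most $n$ intervals, of lengths $\Delta_l$, on each of which $h(\psi)=u_\psi\cdot v$ for a fixed $v$. Inside such an interval, (8) gives $h''=-h\le-M$ and $h'\ge-\rho$. If $\beta$ is its right endpoint, it follows that $h'(\psi)\ge-\rho+M(\beta-\psi)$. Integrating and applying the Cauchy–Schwarz inequality, we obtain

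$$0\ge h(\pi/2)-h(0)\ge-\frac{\pi\rho}2+\frac M2\sum_l\Delta_l^2\ge-\frac{\pi\rho}2+\frac{M\pi^2}{8n}.$$

Thus $M\le4n\rho/\pi$, which contradicts (7).

For the last statement, $D_{k+1}$ lies in the convex hull of the sets $U_i\cap D_k$. Hence $r(D)\le\max_ir(U_i\cap D_k)$ for every $k$. By compactness, the right-hand side tends to $\max_ir(U_i\cap D)$. Now take $C=D$. $\square$

**Corollary 1.** *For $n\ge4$, consider the instances satisfying Assumption 1 that have a stable domination hull and $r(T)>0$. The supremum of $r(D)/r(T)$ over these instances lies between $n/(\sqrt3\pi)$ and $4n/\pi+\pi/2$. The same holds for $r(D)/r(K)$.*

## 5 Limiting Examples

Three examples show that the ingredients of Theorem 1 are needed.

**Projections.** For small $\varepsilon>0$, take the segments

$$U_1=[(1,0),(0,1)],\qquad U_2=[(1,0),(\varepsilon,1)],\qquad U_3=[(0,1),(1,1)].$$

All closest-pair points, including those paired with the depot, have norm at most $\sqrt{1+\varepsilon^2}$. By Theorem 2(i), $T$ contains $P_3((1,0))=(1,1)$. So optimal tours can leave the convex hull of the closest pairs, and the constant in $r(T)\le\sqrt2\,r(A)$ is sharp.

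**Convexity.** Take distinct points $b_1,b_2,b_3$ in the unit disk and a distant point $q$. Let $U_i=\{q\}\cup\{b_j:j\ne i\}$. The closest pairs nearest to the depot, and all the projections defining $K$, lie in the unit disk. For $N$ repetitions of $(1,2,3)$, serving every visit at $q$ costs $2|q|$, while avoiding $q$ costs $\Omega(N)$. Optimal tours therefore reach $q$ when $N$ is large.

**Dimension.** In $\mathbb R^3$, take the three lateral faces of a pyramid of height $Z$ over an equilateral triangle of circumradius $1$ centered at the depot. Any two faces share a base vertex, so $r(A)\le1$. The estimate $r(K)\le\sqrt2\,r(A)$ holds in every dimension. For $N$ repetitions of $(1,2,3)$, the optimal length stays bounded, so some three consecutive visits lie within $O(1/N)$ of each other. They tend to the apex, the only common point of the faces. Thus $r(T)\ge Z$, which is arbitrarily large.

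## 6 Concluding Remarks

For convex neighborhoods in the plane, one round of projections of the depot and the closest pairs confines every optimal tour. The resulting polygon is never larger than the domination hull, and it can be smaller by a factor $\Omega(n)$ in radius. A rule that preserves the optimal tours of all sequences with repetitions can gain at most a further factor $\sqrt2$ in radius.

Several questions remain open. We have identified $T$ exactly only in the two cases of Theorem 2, and our general guarantee concerns radius rather than area. Our upper bound on $r(D)$ assumes stability, and we do not claim that the limit in Definition 2 is always stable. We have also not measured how the new condition affects solver running times.
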